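# A (1+ε)-Approximation for Unsplittable Flow on a Path in Logarithmic Parallel Time: Cutting the Path by Profit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An instance of unsplittable flow on a path (UFP) consists of a capacitated path and a set of tasks, each of which offers a profit in exchange for some capacity along a subpath. One seeks the most profitable set of tasks that fit together. Grandoni, Mömke, Wiese, and Zhou [STOC 2018] gave a deterministic $(5/3+\varepsilon)$-approximation, and Grandoni, Mömke, and Wiese [STOC 2022] later gave a PTAS. Both algorithms are sequential.

We show that the ratio $1+\varepsilon$ can be achieved deterministically in *logarithmic parallel time*, with no assumption on capacities or demands. For every fixed $\varepsilon\in(0,1/2]$ and inputs of $N$ bits, our algorithm is a uniform family of circuits with unbounded fan-in, depth $O(\log N)$, and size $N^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. It also yields a $(1+\varepsilon)$-approximation in $O_\varepsilon(\log^2N)$ space and, when only the profits are private, a deterministic truthful mechanism with the same ratio.

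The proof has two parts. A *smoothing lemma* gives a near-optimal solution and a recursive decomposition of the path in which the load can be rounded to a short description again and again, with a total error that does not grow with the depth of the recursion. Such a solution can then be found by a dynamic program that only adds and compares profits, and this program can be evaluated in logarithmically many rounds.

## 1 INTRODUCTION

Unsplittable Flow on a Path (UFP) models the allocation of a resource whose supply varies over time. The input is a path $G=(V,E)$ with $m$ edges and capacities $u(e)\in\mathbb N^+$, together with tasks $T=\{1,\dots,n\}$. Task $i$ has a nonempty subpath $P(i)$, a demand $d(i)\in\mathbb N^+$, and a profit $w(i)\in\mathbb N_0$. We identify subpaths with their edge sets, write $T_e$ for the tasks using edge $e$, and extend functions on tasks to sets by summation. A set $X\subseteq T$ is *feasible* if $d(X\cap T_e)\le u(e)$ for all $e$. We fix a feasible set OPT of maximum profit opt. Numbers are encoded in binary, and $N$ is the length of the input.

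UFP contains the knapsack problem and is strongly NP-hard [7]. Quasi-polynomial approximation schemes were given in [4, 6]. In polynomial time, the ratio fell from $7+\varepsilon$ [7] to $2+\varepsilon$ [1], and then to $5/3+\varepsilon$ in the work of Grandoni, Mömke, Wiese, and Zhou [14]. Grandoni, Mömke, and Wiese reached $1+\frac1{e+1}+\varepsilon$ [11] and finally $1+\varepsilon$ [12]. A running time of the form $f(\varepsilon)N^{O(1)}$ is impossible for an approximation scheme unless FPT = W[1], by a hardness result of Wiese [25].

These results settle which ratios are attainable in polynomial time. They do not tell whether a near-optimal solution can be found quickly in parallel, as it can for knapsack [20]. We know of no earlier approximation scheme for UFP that uses polylogarithmic parallel time or polylogarithmic space, even for uniform capacities.

### 1.1 Our results and techniques

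We strengthen the main theorem of [14] in both ratio and complexity. The ratio matches the PTAS of [12], and the advance over that result is the logarithmic depth.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/2]$, there is a logspace-uniform family of Boolean circuits with unbounded fan-in, depth $O(\log N)$, and size $N^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ that computes, for any UFP instance, a feasible solution of profit at least $\mathrm{opt}/(1+\varepsilon)$. The constants hidden in the depth and size bounds do not depend on $\varepsilon$.*

Thus, for fixed $\varepsilon$, a $(1+\varepsilon)$-approximation is computable in $\mathrm{AC}^1\subseteq \mathrm{NC}^2$. In particular, it is computable in logarithmic time on a deterministic CRCW PRAM with polynomially many processors [22].

Our algorithm optimizes exactly over a family of feasible sets that does not depend on the profits. This gives the second of the following two consequences.

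**Corollary 2.** *Fix $\varepsilon\in(0,1/2]$.*

1. *UFP has a deterministic $(1+\varepsilon)$-approximation algorithm with $O_\varepsilon(\log^2N)$ bits of work space and quasi-polynomial running time.*
2. *Suppose that the tasks are partitioned among bidders with additive valuations and quasilinear utilities, and that only the profits are private. Then there is a deterministic truthful $(1+\varepsilon)$-approximate mechanism whose allocation and payments are computed within the bounds of Theorem 1.*

We now outline the proof. As in [4], we select the tasks that cross one edge and then recurse on the two sides of that edge. A subproblem has to know the load of the tasks selected earlier. To keep the number of subproblems polynomial, we store only an upper bound on this load, called a *sketch*. It consists of a few explicit tasks and a step function with a constant number of steps. Following [13], we first give up a little profit to create slack on every edge, so that some overestimate is harmless.

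The difficulty is that every new sketch overestimates the previous one. With a constant number of steps, a single rounding may consume a constant fraction of the slack, whereas the recursion has unbounded depth. However, the error of a rounding depends only on the tasks that *end* inside the current subpath. We therefore look for a decomposition in which this quantity has a bounded sum along each branch.

To obtain one, we measure subpaths by profit instead of by length, and we cut each subpath at a random point of its middle third. A task is unlikely to be cut while the current subpath is much heavier than its own, so we discard the tasks for which this happens. Each remaining task causes an error roughly proportional to its area, that is, its demand times the measure of its path. The total area is bounded because the load is bounded relative to the slack. Hence the accumulated error is small on almost all branches, and we discard the tasks that lie on the others. This is our smoothing lemma. Randomness occurs only in its proof.

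The resulting dynamic program (DP) solves no linear program and takes no expectations. Its solutions are described by trees of polynomial size. These trees may be deep, but the classical depth reduction of [21, 23] applies to them.

### 1.2 Other related work

Slack is used in [13, 14]. We prove a variant with the parameters that we need, using the local-ratio covering argument of Bar-Noy et al. [5]. Rounding loads to step functions within a recursive decomposition appears in [4] and in the $n^{O_\varepsilon(\log\log n)}$-time scheme of [10]. Hwang [16] recently used it for vector scheduling. Randomized sketches of loads appear in [11].

Random dissections go back to Arora [2]. Grandoni and Rothvoss [15] use a dissection of a path that is balanced with respect to an unknown optimum. The smoothing lemma is also close in spirit to fractional treedepth-fragility [9], where deleting a small weight of vertices leaves a graph of bounded treedepth. Its tail estimate is the standard stopping-time iteration behind the John–Nirenberg inequality [17].

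Packing LPs can be approximated in NC [18], but the natural LP for UFP has integrality gap $\Omega(n)$ (see [7]). Distributed constant-factor algorithms are known for related problems on lines of uniform capacity [8]. Truthful mechanisms for unsplittable flow in networks with large capacities are studied in [3]. Our mechanism follows the maximal-in-range principle of [19].

## 2 OVERVIEW AND TASK CLASSIFICATION

We use the parameters

$$k=\lceil 40/\varepsilon\rceil,\qquad L=1+\lceil\log_{3/2}k\rceil,\qquad K=54kL^2,\qquad R=4K .$$

Note that $R=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.

We replace each $d(i)$ by $2d(i)$ and each $u(e)$ by $2u(e)+1$. The feasible sets do not change, and each of them now leaves at least one unit of capacity unused on every edge. The next lemma provides more slack. Its proof is in Appendix A.

**Lemma 3.** *There are a set $S\subseteq\mathrm{OPT}$ and a function $\delta:E\to\{1,2,4,\dots\}$ such that:*

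1. *$w(S)\ge(1-10/k)\,\mathrm{opt}$;*
2. *$d(S\cap T_e)+\delta(e)\le u(e)$ for every edge $e$;*
3. *$\sum_{i\in S\cap T_e}\min\{d(i),\delta(e)\}\le k\,\delta(e)$ for every edge $e$.*

We fix $S$ and $\delta$ for the analysis, and we delete the tasks of profit zero from $S$.

A *scale* is a number $\Delta\in\{1,2,4,\dots\}$. The *size* of task $i$ at scale $\Delta$ is $p_\Delta(i)=\min\{d(i)/\Delta,1\}$. The task is *$\Delta$-large* if this size is $1$, and *$\Delta$-small* otherwise. Sizes do not increase with $\Delta$, so Property 3 gives

$$p_\Delta(S\cap T_e)\le k\qquad\text{whenever }\delta(e)\le\Delta. \tag{1}$$

In Section 4.1 we define a family $\mathcal D$ of sets of tasks. It depends only on $\varepsilon$, the capacities, and the subpaths and demands of the tasks. Theorem 1 follows immediately from the next two lemmas.

**Lemma 4.** *Every set in $\mathcal D$ is feasible. For every choice of profits, some set in $\mathcal D$ has profit at least $\mathrm{opt}/(1+\varepsilon)$.*

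**Lemma 5.** *A most profitable set in $\mathcal D$ can be computed by logspace-uniform circuits with unbounded fan-in, depth $O(\log N)$, and size $N^{O(R)}$.*

Section 3 extracts a structured subset of $S$ that retains almost all of its profit. Section 4 shows that this subset belongs to $\mathcal D$, and then proves Lemma 5.

## 3 SMOOTH SOLUTIONS

We decompose the path recursively, always cutting at an edge of least slack.

**Definition 6 (Cut trees).** *A* cut tree *is a rooted tree in which every node $v$ has a nonempty subpath $I_v$ and a* cut edge *$e_v\in I_v$ that minimizes $\delta$ over $I_v$. The subpath of the root is $E$. The subpaths of the children of $v$ are the nonempty components of $I_v\setminus\{e_v\}$. We write $\delta_v=\delta(e_v)$, and call $v$ a* $\Delta$-node *if $\delta_v=\Delta$.*

The values $\delta_v$ do not decrease as we descend the tree. The *border edges* of $v$ are the at most two edges outside $I_v$ that are adjacent to $I_v$. They are cut edges of proper ancestors of $v$, so their $\delta$-values are at most $\delta_v$. A vertex is *inner* to a subpath if it is incident to two edges of the subpath. A task *meets* a subpath if it uses one of its edges.

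For a task $i$, the nodes $v$ with $P(i)\subseteq I_v$ form a path that starts at the root. Its last node is the *anchor* $a(i)$. This is the only node $v$ with $e_v\in P(i)\subseteq I_v$, and it satisfies $\delta_{a(i)}=\min_{e\in P(i)}\delta(e)$. For $F\subseteq S$, let $F_v$ consist of the tasks of $F$ that meet $I_v$ and are anchored at $v$ or at an ancestor of $v$.

**Fact 7.** *$p_{\delta_v}(F_v)\le 3k$ for every $F\subseteq S$ and every node $v$.*

*Proof.* A task anchored at $v$ uses $e_v$. Any other task of $F_v$ meets $I_v$ without being contained in it, so it uses a border edge. Apply (1) to these at most three edges. □

The *roughness* of $F$ at $v$ is

$$\rho_v(F)=\sum_{i\in F_v}p_{\delta_v}(i)\cdot\big|\{\text{end vertices of }P(i)\text{ that are inner to }I_v\}\big| .$$

It is monotone in $F$, and it is at most $6k$ by Fact 7.

**Definition 8 (Smooth solutions).** *Given a cut tree and $F\subseteq S$, a node is* active *if it is the anchor of a task in $F$. The set $F$ is* smooth *if, for every scale $\Delta$ and every root-to-leaf path, the values $\rho_v(F)$ of the active $\Delta$-nodes on that path sum to at most $K$.*

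**Lemma 9 (Smoothing lemma).** *There are a cut tree and a smooth set $F\subseteq S$ with $w(F)\ge(1-10/k)\,w(S)$.*

The rest of this section proves Lemma 9.

For each $i\in S$, fix a *home edge* $h(i)\in P(i)$ that minimizes $\delta$ over $P(i)$. For a scale $\Delta$ and a set $Y\subseteq E$, let

$$S_\Delta=\{i\in S:\delta(h(i))=\Delta\},\qquad \mu_\Delta(Y)=w(\{i\in S_\Delta:h(i)\in Y\}).$$

The measure $\mu_\Delta$ is supported on edges with $\delta(e)=\Delta$, and $\mu_\Delta(P(i))\ge w(i)>0$ for $i\in S_\Delta$. In every cut tree, $S_\Delta$ is exactly the set of tasks of $S$ anchored at $\Delta$-nodes.

*A random cut tree.* We build the tree from the root down. Suppose that a node $v$ with subpath $I_v$ has been created, and let $\Delta=\min_{e\in I_v}\delta(e)$.

- If $\mu_\Delta(I_v)=0$, let $e_v$ be the leftmost edge of $I_v$ with $\delta$-value $\Delta$.
- Otherwise, divide $[0,\mu_\Delta(I_v))$ into half-open segments of lengths $\mu_\Delta(\{e\})$, one for each $e\in I_v$ from left to right. Draw a uniform point from the middle third, using fresh randomness. Let $e_v$ be the edge whose segment contains this point.

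In both cases $\delta(e_v)=\Delta$, and

$$\mu_\Delta(I_c)\le\tfrac23\,\mu_\Delta(I_v)\quad\text{for each child }c\text{ of }v. \tag{2}$$

In the second case, conditionally on all earlier choices,

$$\Pr[e_v\in Y]\le 3\mu_\Delta(Y)/\mu_\Delta(I_v)\quad\text{for each }Y\subseteq E. \tag{3}$$

A task $i\in S_\Delta$ is *cut early* if $\mu_\Delta(I_{a(i)})>k\,\mu_\Delta(P(i))$. Let $S'$ be the set of tasks of $S$ that are not cut early, and abbreviate $\rho_v=\rho_v(S')$. This value is determined by the cut edges of $v$ and its ancestors.

For the next three lemmas, fix a scale $\Delta$ with $S_\Delta\ne\emptyset$, and write $\mu=\mu_\Delta$ and $p=p_\Delta$. We denote by $\mathbb E_v$ the expectation conditioned on the cut edges of the proper ancestors of $v$. These determine $I_v$ and $\delta_v$.

**Lemma 10.** *A task $i\in S_\Delta$ is cut early with probability at most $9/k$. Moreover, for every $\Delta$-node $v$ with $P(i)\subseteq I_v$,*

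$$\mathbb E_v\big[\mu(I_{a(i)})\cdot\mathbf 1[i\in S']\big]\le 3L\,\mu(P(i)).$$

*Proof.* Let $\ell=\mu(P(i))$. The $\Delta$-nodes $y$ with $P(i)\subseteq I_y$ form a downward path. By (2), each measure $\mu(I_y)$ on this path is at most $2/3$ of the preceding one. By (3), once such a node $y$ is reached, it becomes the anchor of $i$ with probability at most $3\ell/\mu(I_y)$.

Hence the probability of an early cut is at most the expected sum of $3\ell/\mu(I_y)$ over the nodes of the path with $\mu(I_y)>k\ell$. In every outcome, this sum is at most $\frac3k\sum_{j\ge0}(2/3)^j=9/k$.

For the second claim, only the nodes with $\ell\le\mu(I_y)\le k\ell$ matter. In every outcome, the path has at most $L$ of them. Once such a node is reached, it contributes at most $\mu(I_y)\cdot3\ell/\mu(I_y)=3\ell$ in expectation. □

**Lemma 11.** *Let $v$ be a $\Delta$-node, and let $U_v$ be the set of $\Delta$-nodes in its subtree, including $v$. Then*

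$$\mathbb E_v\Big[\sum_{y\in U_v}\mu(I_y)\,\rho_y\Big]\le 24kL\,\mu(I_v).$$

*Proof.* Consider a vertex $z$ of $G$ and a $\Delta$-node $v'$. The nodes $y\in U_{v'}$ for which $z$ is inner to $I_y$ form a possibly empty downward path starting at $v'$. By (2), their measures sum to at most $3\mu(I_{v'})$.

We use this to bound the contribution of each task to the sum in the lemma. Only tasks that meet $I_v$ contribute.

First, suppose that $i$ meets $I_v$ and $P(i)\not\subseteq I_v$. At most one of its end vertices is inner to $I_v$, so $i$ contributes at most $3p(i)\mu(I_v)$. All these tasks use a border edge of $v$. By (1), together they contribute at most $6k\,\mu(I_v)$.

Next, suppose that $P(i)\subseteq I_v$ and that $i$ contributes to $\rho_y$ for some $y\in U_v$. Then $i\in S'$, and $a(i)$ lies on the path from $v$ to $y$. Thus $a(i)$ is a $\Delta$-node and $i\in S_\Delta$. The task contributes only at nodes of $U_{a(i)}$, so its two end vertices contribute at most $6p(i)\mu(I_{a(i)})$. By Lemma 10, the expected total for these tasks is at most

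$$18L\sum_{i\in S_\Delta:\,P(i)\subseteq I_v}p(i)\,\mu(P(i))\;\le\;18L\sum_{e\in I_v}\mu(\{e\})\,p(S\cap T_e)\;\le\;18kL\,\mu(I_v).$$

The last step uses (1), which applies because $\mu(\{e\})>0$ implies $\delta(e)=\Delta$. Finally, $6k+18kL\le24kL$. □

For an edge $x$, let $C(x)$ be the set of nodes $v$ with $x\in I_v$ and $\delta_v=\delta(x)$. It is a downward path that ends at the node with cut edge $x$. Define $\Phi(x)=\sum_{v\in C(x)}\rho_v$.

**Lemma 12.** $\mathbb E\big[\mu(\{x\in E:\Phi(x)>K\})\big]\le w(S_\Delta)/k$.

*Proof.* Draw an edge $x$ with probability proportional to $\mu$, independently of the tree. Since $\mu(E)=w(S_\Delta)$, it suffices to show that $\Pr[\Phi(x)>K]\le1/k$.

Reveal the nodes whose subpaths contain $x$ one at a time, starting at the root. At a node $v$, first reveal $e_v$, which determines $\rho_v$. Then reveal whether $x=e_v$ and, if not, which child contains $x$.

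When the process arrives at $v$, the edge $x$ is distributed on $I_v$ in proportion to $\mu$, independently of the subtree of $v$. If $v$ is a $\Delta$-node, Lemma 11 therefore shows that the terms of $\Phi(x)$ from $v$ onward have conditional expected sum at most $24kL$.

Let $Z=54kL$, and let $j\ge0$ be an integer. If $\Phi(x)>jZ$, stop at the first node of $C(x)$ at which the partial sum exceeds $jZ$. This partial sum is at most $jZ+6k$. For $\Phi(x)>(j+1)Z$ to hold, $C(x)$ must have a further node, and the remaining terms must sum to more than $Z-6k\ge48kL$. By Markov's inequality, this has conditional probability at most $1/2$. Hence

$$\Pr[\Phi(x)>(j+1)Z]\le\tfrac12\Pr[\Phi(x)>jZ].$$

Since $K=LZ$, we obtain $\Pr[\Phi(x)>K]\le2^{-L}\le1/k$. □

*Proof of Lemma 9.* Let $F=\{i\in S':\Phi(h(i))\le K\}$. By Lemmas 10 and 12, the expected profit of $S_\Delta\setminus F$ is at most $(10/k)\,w(S_\Delta)$ for every scale $\Delta$. Summing over the scales, some outcome has $w(F)\ge(1-10/k)\,w(S)$.

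It remains to check that $F$ is smooth. Consider a scale $\Delta$ and a root-to-leaf path that contains an active $\Delta$-node. Let $v$ be the lowest such node, and let $i\in F$ be anchored at $v$. Then $h(i)\in I_v$ and $\delta(h(i))=\Delta$, so all active $\Delta$-nodes of the path belong to $C(h(i))$. As $F\subseteq S'$, their roughness values sum to at most $\Phi(h(i))\le K$. □

## 4 A PARALLEL APPROXIMATION SCHEME

We first define the DP and show that it can produce every smooth set. Then we evaluate it in parallel.

### 4.1 The Algorithm

Let $M=4n(n+1)$.

**Definition 13 (Sketches).** *A* sketch *on a subpath $I$ is a triple $\sigma=(H,\Delta,g)$ such that:*

1. *$H\subseteq T$ and $|H|\le3k$;*
2. *$\Delta$ is a scale with $\Delta\le\max_{e\in E}u(e)$;*
3. *$g:I\to\{0,1,\dots,(n+1)M\}$, and $I$ can be partitioned into at most $R$ subpaths on each of which $g$ is constant.*

*Its value on an edge $f\in I$ is $\sigma(f)=d(H\cap T_f)+\frac{\Delta}{M}\,g(f)$.*

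The restriction of a sketch to a subpath is again a sketch.

A *cell* is a tuple $(I,e,t,\sigma)$. Here $I$ is a subpath, $e\in I$, $t\in\{0,\dots,n\}$, and $\sigma$ is a sketch on $I$ with $\sigma(f)\le u(f)$ for all $f\in I$. Informally, $\sigma$ is the capacity already reserved, $e$ is the next cut edge, and the tasks through $e$ with index at most $t$ are still undecided. There are $N^{O(R)}$ cells.

A *transition* leads from a cell $(I,e,t,\sigma)$ to at most two child cells. There are three kinds.

- **Skip.** If $t\ge1$, the only child is $(I,e,t-1,\sigma)$.
- **Take.** If $t\ge1$ and $e\in P(t)\subseteq I$, the only child is any cell $(I,e,t-1,\sigma')$ with $\sigma'(f)\ge\sigma(f)+d(t)\cdot\mathbf 1[f\in P(t)]$ for all $f\in I$. This transition *selects* task $t$.
- **Split.** If $t=0$, there is one child for each nonempty component $I'$ of $I\setminus\{e\}$. It is any cell $(I',e',n,\sigma')$ with $\sigma'\ge\sigma$ on $I'$. If $I=\{e\}$, there are no children.

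A *derivation* from a cell is a tree obtained by applying a transition to that cell and, recursively, to all its children. Each pair $(e,t)$ occurs at most once in such a tree, so it contains at most $m(n+1)$ transitions.

The family $\mathcal D$ consists of the sets selected by derivations from cells of the form $(E,e,n,\sigma)$. Profits play no role in this definition. The algorithm outputs a most profitable set in $\mathcal D$.

### 4.2 Approximation ratio

**Lemma 14.** *No derivation selects a task twice, and every set in $\mathcal D$ is feasible.*

*Proof.* Consider a derivation from $(I,e,t,\sigma)$ that selects the set $X$. We prove the following by induction on its size:

- no task is selected twice, and all tasks of $X$ lie within $I$;
- all tasks of $X\cap T_e$ have index at most $t$;
- $\sigma(f)+d(X\cap T_f)\le u(f)$ for every $f\in I$.

If the first transition is a skip, the claims are immediate.

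If it is a take, task $t$ uses $e$, so the derivation from the child cannot select it again. The capacity inequality follows from the one for the child and the condition on $\sigma'$.

If it is a split, the children select tasks within disjoint subpaths that avoid $e$. On these subpaths, the capacity inequality follows from $\sigma\le\sigma'$. On $e$, it holds by the definition of a cell.

Sketches are nonnegative, so the case $I=E$ gives feasibility. □

**Lemma 15.** *If $F\subseteq S$ is smooth for some cut tree, then $F\in\mathcal D$.*

*Proof.* We construct a derivation that follows the cut tree. For a node $v$ and $t\in\{0,\dots,n\}$, obtain $F_{v,t}$ from $F_v$ by removing the tasks that are anchored at $v$ and have index at most $t$. Let $\lambda_{v,t}(f)=d(F_{v,t}\cap T_f)$ for $f\in I_v$. If $c$ is a child of $v$, then $\lambda_{c,n}=\lambda_{v,0}$ on $I_c$.

The error allowed at $v$ is

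$$\beta_v=\delta_v\Big(\frac{\rho_v(F)}R+\frac1{4n}\Big)\quad\text{if $v$ is active},\qquad \beta_v=0\quad\text{otherwise}.$$

Let $\alpha_v$ be the sum of $\beta_y$ over the proper ancestors $y$ of $v$. There are at most $n$ active nodes. By smoothness, the $\Delta$-nodes on the path from the root to $v$ therefore have total allowed error at most $\Delta(K/R+1/4)=\Delta/2$. Only scales $\Delta\le\delta_v$ occur on this path, so the geometric sum gives

$$\alpha_v+\beta_v\le\delta_v. \tag{4}$$

Going from the root down, we define sketches $\sigma_{v,t}$ on $I_v$ such that

$$\sigma_{v,t}\le\lambda_{v,t}+\alpha_v+\beta_v\quad\text{on }I_v. \tag{5}$$

*Inactive nodes.* For every $t$, let $\sigma_{v,t}$ be the restriction of $\sigma_{y,0}$ to $I_v$, where $y$ is the parent of $v$. If $v$ is the root, use the zero sketch. Here $\lambda_{v,t}$ does not depend on $t$. Thus (5) is trivial for the root, and otherwise it follows from (5) for $y$ and from $\alpha_v=\alpha_y+\beta_y$.

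*Active nodes.* Give each inner vertex $z$ of $I_v$ a weight equal to the total size, at scale $\delta_v$, of the tasks of $F_v$ that have $z$ as an end vertex. These weights sum to $\rho_v(F)$.

Scan the inner vertices from left to right. Break $I_v$ at $z$ whenever the weight collected since the previous break, including that of $z$, exceeds $\rho_v(F)/R$. This makes fewer than $R$ breaks. We obtain at most $R$ *blocks*, and the inner vertices of each block have total weight at most $\rho_v(F)/R$.

Let $\gamma=\delta_v/M$, and let $H_t$ be the set of $\delta_v$-large tasks in $F_{v,t}$. By Fact 7, $|H_t|\le3k$. On each block $B$, let $g_t$ have the constant value

$$\Big\lceil\frac{\alpha_v}{\gamma}\Big\rceil+\sum_{\substack{i\in F_{v,t}\setminus H_t\\ i\text{ meets }B}}\Big\lceil\frac{d(i)}\gamma\Big\rceil .$$

There are at most $n+1$ terms. Each is at most $M$, by (4) and because the tasks in the sum are $\delta_v$-small. Also, $\delta_v\le u(e_v)$ by Lemma 3. Hence $\sigma_{v,t}=(H_t,\delta_v,g_t)$ is a sketch. By construction,

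$$\sigma_{v,t}\ge\lambda_{v,t}+\alpha_v\quad\text{on }I_v. \tag{6}$$

On an edge $f$ of a block $B$, the excess in (6) has two sources. The ceilings add at most $(n+1)\gamma=\delta_v/(4n)$. In addition, we count the $\delta_v$-small tasks that meet $B$ but do not use $f$. Each of them has an end vertex inner to $B$, so their total demand is at most $\delta_v\rho_v(F)/R$. The excess is thus at most $\beta_v$, which proves (5).

*The derivation.* By (4), (5), and Lemma 3, every $f\in I_v$ satisfies

$$\sigma_{v,t}(f)\le d(S\cap T_f)+\delta_v\le d(S\cap T_f)+\delta(f)\le u(f).$$

So all tuples $(I_v,e_v,t,\sigma_{v,t})$ are cells. We connect them by transitions.

Let $t\ge1$. If task $t$ belongs to $F$ and is anchored at $v$, then $\sigma_{v,t-1}-\sigma_{v,t}$ is nonnegative on $I_v$ and at least $d(t)$ on $P(t)$. We use a take. Otherwise $\sigma_{v,t-1}=\sigma_{v,t}$, and we use a skip.

For $t=0$, we split into the cells $(I_c,e_c,n,\sigma_{c,n})$ of the children $c$ of $v$. If $c$ is inactive, then $\sigma_{c,n}=\sigma_{v,0}$ on $I_c$. If $c$ is active, then (6) and (5) give

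$$\sigma_{c,n}\ge\lambda_{c,n}+\alpha_c=\lambda_{v,0}+\alpha_v+\beta_v\ge\sigma_{v,0}\quad\text{on }I_c.$$

The split is therefore allowed. The resulting derivation selects exactly $F$. □

*Proof of Lemma 4.* Feasibility is Lemma 14. By Lemmas 3, 9, and 15, some set in $\mathcal D$ has profit at least

$$(1-10/k)^2\,\mathrm{opt}\ge(1-\varepsilon/2)\,\mathrm{opt}\ge\mathrm{opt}/(1+\varepsilon).\qquad\square$$

### 4.3 Parallel evaluation

We apply the depth reduction of [21, 23], and include the argument for completeness.

Define modified profits $w'(i)=2^nw(i)+2^{i-1}$. A set $X\in\mathcal D$ that maximizes $w'$ also maximizes $w$, and the lowest $n$ bits of $w'(X)$ are its characteristic vector. It therefore suffices to compute the maximum value of $w'$ over $\mathcal D$.

The *value* $w'(\tau)$ of a transition $\tau$ is $w'(t)$ if it selects task $t$, and $0$ otherwise. For cells $c$ and $c'$, a *$(c,c')$-fragment* is defined like a derivation from $c$, except that no transition is applied to one leaf, which is labeled $c'$. We call this leaf the *hole*. A *$(c,\bot)$-fragment* is a derivation from $c$. The *length* of a fragment is its number of transitions, and its value is the sum of their values. Every fragment has length at most $m(n+1)$.

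We compute tables $W_r(c,c')$, where $c$ is a cell and $c'$ is a cell or $\bot$. Initially $W_0(c,c)=0$, and all other entries are $-\infty$. The entry $W_{r+1}(c,c')$ is the maximum of $W_r(c,c')$ and all sums

$$W_r(c,y)+w'(\tau)+\sum_{s=1}^{q}W_r(y_s,z_s). \tag{7}$$

Here $\tau$ ranges over the transitions from any cell $y$ to children $y_1,\dots,y_q$, where $q\le2$. If $c'=\bot$, all $z_s$ equal $\bot$. Otherwise exactly one $z_s$ equals $c'$, and the other, if present, equals $\bot$.

**Lemma 16.** *Every finite entry $W_r(c,c')$ is the value of a $(c,c')$-fragment. For every $j\ge0$, the entry $W_{2j}(c,c')$ is at least the value of each $(c,c')$-fragment of length less than $2^j$.*

*Proof.* The first claim follows by induction on $r$, since the fragments represented in (7) can be joined through $\tau$.

We prove the second claim by induction on $j$. A fragment of length zero consists only of its hole, which settles $j=0$. Since the entries never decrease, the induction step only concerns fragments whose length lies in $[2^j,2^{j+1})$.

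Suppose first that the fragment has no hole. Choose a lowest node $y$ whose subtree has length at least $2^j$. The part above $y$, with $y$ as its hole, has length less than $2^j$. So does the subtree of each child of $y$. By induction and (7), the value of the fragment is at most the corresponding entry of $W_{2j+1}$.

Now suppose that there is a hole. On the path from the root to the hole, choose the lowest node $y$ whose subtree has length at least $2^j$. This node is not the hole. The part above $y$ and the child subtree containing the hole both have length less than $2^j$. The other child subtree, if present, has no hole and has length less than $2^{j+1}$. All these parts are accounted for in $W_{2j+1}$, so the whole fragment is accounted for in $W_{2j+2}$. □

*Proof of Lemma 5.* Run $r=2\lceil\log_2(m(n+1)+1)\rceil$ rounds, and take the maximum of $W_r(c,\bot)$ over the cells $c=(E,e,n,\sigma)$. By Lemmas 14 and 16, the result is $\max_{X\in\mathcal D}w'(X)$.

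To implement this by circuits, we use two standard facts [24]. Two binary integers can be added or compared by uniform circuits of constant depth and polynomial size with unbounded fan-in. The sum of polynomially many integers, and the product of two, can be computed by uniform circuits of logarithmic depth and polynomial size.

Fix $n$, $m$, and a bound $b$ on the bit length of the input numbers. All three are $O(N)$. The circuit has a slot for every tuple that could be a cell for some input with these parameters, and for every possible transition between such tuples. There are $N^{O(R)}$ slots. The data $I,e,t,H,\Delta,g$ of each slot are hardwired.

We first decide, for all slots in parallel, which are cells and transitions of the actual input. After multiplication by $M$, each test consists of polynomially many comparisons between sums of $O(n)$ integers of $O(N)$ bits. This takes depth $O(\log N)$. Terms involving a rejected slot are set to $-\infty$.

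All finite table entries have $O(N)$ bits, and each sum (7) has at most four terms. A maximum can be selected in constant depth by comparing all pairs of candidates. Each round therefore has constant depth and size $N^{O(R)}$.

The total depth is $O(\log N)$ with an absolute constant. Gates can be named by strings of $O(R\log N)$ bits that list the round, the slots involved, and a position within an arithmetic subcircuit. The wiring can be read off these names, so the family is logspace-uniform for fixed $\varepsilon$. □

Lemmas 4 and 5 together prove Theorem 1.

### 4.4 Space and truthfulness

*Proof of Corollary 2.* For the first part, evaluate each output gate by depth-first search, recomputing values whenever they are needed. The stack holds $O(\log N)$ gate names of $O(R\log N)$ bits each. The running time is $2^{O_\varepsilon(\log^2N)}$.

For the second part, let $w$ be the reported profits, and allocate the set $X^*\in\mathcal D$ found by the algorithm. For a bidder $a$, obtain $w_{-a}$ from $w$ by setting the profits of the tasks of $a$ to zero. Charge $a$ the VCG payment

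$$\max_{X\in\mathcal D}w_{-a}(X)-w_{-a}(X^*).$$

Since $\mathcal D$ does not depend on the profits, $a$ cannot influence the first term. Up to this term, the utility of $a$ equals its true value for $X^*$ plus $w_{-a}(X^*)$. A truthful report makes the algorithm maximize exactly this quantity over $\mathcal D$, so it is a dominant strategy.

The approximation ratio follows from Lemma 4. The allocation and the payments require at most $n+1$ parallel copies of the circuit, followed by additions and subtractions. □

## A PROOF OF LEMMA 3

For each edge $e$, let $\delta(e)$ be the least scale $\Delta$ with

$$\sum_{i\in\mathrm{OPT}\cap T_e}\min\{d(i),\Delta\}\le k\Delta .$$

Property 3 then holds for every subset of OPT. Let $E^*=\{e:\delta(e)\ge2\}$. For $e\in E^*$, the scale $\delta(e)/2$ violates the inequality above, and therefore

$$\sum_{i\in\mathrm{OPT}\cap T_e}\min\{d(i),\delta(e)\}>\frac k2\,\delta(e). \tag{8}$$

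Call $X\subseteq\mathrm{OPT}$ a *cover* if $d(X\cap T_e)\ge\delta(e)$ for all $e\in E^*$. We find a cover of small profit by the local-ratio argument of [5]. Let $\kappa=8/(k-2)$.

**Lemma 17.** *For every $A\subseteq\mathrm{OPT}$ and every nonnegative weight function $\omega$ on $\mathrm{OPT}\setminus A$, there is a set $X\subseteq\mathrm{OPT}\setminus A$ such that $A\cup X$ is a cover and $\omega(X)\le\kappa\,\omega(\mathrm{OPT}\setminus A)$.*

*Proof.* We use induction on $|\mathrm{OPT}\setminus A|$. If $A$ is a cover, take $X=\emptyset$. By (8), this includes the base case $A=\mathrm{OPT}$.

Otherwise, choose $e\in E^*$ with the largest deficit $D=\delta(e)-d(A\cap T_e)$. Then $0<D\le\delta(e)$. For $i\in\mathrm{OPT}\setminus A$, let $c(i)=\min\{d(i),D\}$ if $i$ uses $e$, and let $c(i)=0$ otherwise.

We have $\min\{d(i),D\}\ge\frac D{\delta(e)}\min\{d(i),\delta(e)\}$, and the tasks of $A$ contribute less than $\delta(e)$ to the sum in (8). Hence

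$$c(\mathrm{OPT}\setminus A)\ge(k/2-1)D=4D/\kappa. \tag{9}$$

Let $\theta$ be the minimum of $\omega(i)/c(i)$ over the tasks with $c(i)>0$, and let task $z$ attain it. The function $\omega'=\omega-\theta c$ is nonnegative, and $\omega'(z)=0$. Apply the induction hypothesis to $A\cup\{z\}$ and $\omega'$, and let $X'$ be the resulting set. Choose an inclusion-minimal $X\subseteq X'\cup\{z\}$ for which $A\cup X$ is a cover. Then

$$\omega'(X)\le\omega'(X')\le\kappa\,\omega'(\mathrm{OPT}\setminus A). \tag{10}$$

We claim that $c(X)\le4D$. By minimality, each $i\in X\cap T_e$ uses an edge $f_i\in E^*$ with

$$d\big((X\setminus\{i\})\cap T_{f_i}\big)<\delta(f_i)-d(A\cap T_{f_i})\le D.$$

Consider the tasks $i\in X\cap T_e$ for which $f_i$ equals $e$ or lies to its left. If there are any, pick one, say $i^*$, for which this edge is rightmost. Every other task $i$ of the group uses both $f_i$ and $e$, and thus also $f_{i^*}$. These other tasks therefore have total demand less than $D$. Since $c(i^*)\le D$, the group has $c$-weight at most $2D$. The same bound holds on the right of $e$, which proves the claim.

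By (9), $c(X)\le\kappa\,c(\mathrm{OPT}\setminus A)$. Adding $\theta$ times this inequality to (10) proves the lemma. □

Apply Lemma 17 with $A=\emptyset$ and $\omega=w$, and let $S=\mathrm{OPT}\setminus X$. Since $k\ge10$, we have $\kappa\le10/k$, which gives Property 1. On edges of $E^*$, Property 2 holds because $X$ is a cover. On all other edges $\delta(e)=1$, and the normalization in Section 2 already leaves one unit of capacity free. This proves Lemma 3. □
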